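# The Exact Revenue Gain from Correlation-Aware Payments in Affine Maximizer Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation-aware affine maximizer auction (CA-AMA) charges each bidder the payment of an affine maximizer auction (AMA) plus a fee determined by the other bids. Sun, Xia, Chu and Deng (2026) proved that, for one item and deterministic menus, this fee is useless under independence and can be arbitrarily valuable under correlation. They gave no quantitative gap against randomized AMAs, and left the independent multi-item case as a conjecture. We settle both questions.

With $n$ bidders, the worst-case ratio between CA-AMA revenue and randomized AMA revenue is exactly $n$. For every distribution and any number of items, randomized AMAs approach at least $1/n$ of the optimal revenue. This fraction is tight on single-item distributions where any $n-1$ bidders are independent and a deterministic CA-AMA extracts the full surplus. When values are independent across bidders and items, we prove the conjectured equality of revenues, for deterministic and for randomized menus. An example with two bidders and two items shows that independence across bidders alone is not enough.

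## 1 Introduction

Affine maximizer auctions [12, 14] modify VCG with bidder weights and allocation boosts. Every choice of parameters gives a dominant-strategy incentive compatible (DSIC) and individually rational (IR) auction, so the family is a convenient search space for automated design. Current methods optimize over large menus of randomized allocations [5, 6].

Sun, Xia, Chu and Deng [15] introduced CA-AMAs to exploit correlation between bidders. Their main result, Theorem 3.3, concerns a single item. For independent bidders, deterministic CA-AMAs and deterministic AMAs have the same optimal revenue. For a certain correlated distribution, a CA-AMA is optimal, deterministic AMAs earn an arbitrarily small fraction of the optimum, and every randomized AMA is strictly suboptimal.

The last statement concerns the auctions used in practice, but it does not bound their loss away from zero. In fact, on that distribution the loss can be made as small as we like.

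**Example 1.1.** In the distribution of [15], $v_1$ follows an equal-revenue law on $[\epsilon,1]$ and $v_j=c(1-v_1)$ for $j\ge2$, where $0<c<\epsilon$. The optimal revenue is $\mathbb E v_1$. Consider a menu with two allocations:

- The first has boost $0$. It gives the item to bidder 1 with probability $1-\eta$ and to bidder 2 with probability $\eta$.
- The second is empty and has boost $1-\eta$.

With weights $w_1=1/(1-\eta)$ and $w_2=1/(c\eta)$, the first allocation has affine welfare $v_1+v_2/c=1$, so it is always selected. Bidder 1 pays
$$(1-\eta)\bigl(\max\{1-v_1,1-\eta\}-(1-v_1)\bigr)\ge(1-\eta)(v_1-\eta).$$
The revenue tends to the optimum as $\eta\to0$.

A randomized AMA can therefore use a bidder's report as a signal, by giving that bidder a large weight and a small allocation. We show that this device can reproduce the revenue that any DSIC and IR auction collects from any one bidder. We then show that, in the worst case, it cannot do so for two bidders at once. We also prove the multi-item conjecture of [15].

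| Setting | Sun et al. [15] | This paper |
|---|---|---|
| Correlated, fixed menu size | optimum not attained | arbitrarily small fraction of the optimum |
| Correlated, any finite menu | optimum not attained | worst-case fraction exactly $1/n$ |
| All values independent | CA-AMA = AMA for one item, deterministic | any number of items, deterministic or randomized |
| Only bidders independent, several items | not determined | equality can fail |

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Preliminary

There are $n\ge2$ additive bidders and $m$ items. Bidder $i$ has a value vector $v_i\in[0,1]^m$, and the profile $V=(v_1,\dots,v_n)$ has a Borel distribution $\mathcal F$. An allocation is a matrix $A\in[0,1]^{n\times m}$ whose columns sum to at most one. Its $i$-th row is $A_i$.

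### 2.1 Optimal Revenue

A mechanism consists of a Borel allocation rule $g$ and Borel payments $p_i\ge0$. At a bid profile $B$, bidder $i$ has utility $v_i\cdot g(B)_i-p_i(B)$. The mechanism is DSIC if truthful bidding maximizes this utility whatever the others bid. As in [15], it is IR if truthful utilities are nonnegative at every $V\in\operatorname{supp}\mathcal F$.

We write $\mathrm{REV}_{\mathcal F}$ for the supremum of expected revenue over DSIC and IR mechanisms. For one item it is at most the *full surplus* $\mathbb E\max_i v_i$.

### 2.2 AMAs and CA-AMAs

An AMA has a finite menu $\mathcal A$ of allocations, weights $w_i>0$, and boosts $\lambda(A)\in\mathbb R$. For every nonnegative profile $V$, including those outside the unit cube, let
$$\operatorname{asw}(A;V)=\sum_i w_i\,v_i\cdot A_i+\lambda(A),\qquad W(V)=\max_{A\in\mathcal A}\operatorname{asw}(A;V).$$
The allocation $g(V)$ is a maximizer, with ties broken by any fixed order on allocations. If a construction lists an allocation more than once, we keep its largest boost. This changes neither $W$ nor the set of maximizing allocations.

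The usual AMA payment can be written as $p_i(V)=v_i\cdot g(V)_i-u_i(V)$, where
$$u_i(V)=\frac{W(V)-W(0,V_{-i})}{w_i}.\tag{1}$$
The function $W$ is convex and nondecreasing. Evaluating the allocation $g(V)$ at another profile $V'$ gives
$$W(V')\ge W(V)+\sum_i w_i(v_i'-v_i)\cdot g(V)_i.\tag{2}$$
In particular, $u_i\ge0$ and $p_i\ge0$.

A CA-AMA uses the same allocation rule and charges $p_i(V)+p_i^{\rm Cor}(V_{-i})$. It is always DSIC, and we require it to be IR. We may take the fees $p_i^{\rm Cor}$ to be nonnegative, since raising a negative fee to zero preserves IR.

We use the following notation for suprema of AMA revenue:

- $\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}$ when the menu consists of all deterministic allocations;
- $\mathrm{REV}^{S\text{-AMA}}_{\mathcal F}$ over menus of at most $S$ allocations;
- $\mathrm{REV}^{\rm AMA}_{\mathcal F}$ over all finite menus.

The quantities $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}$, $\mathrm{REV}^{S\text{-CA}}_{\mathcal F}$ and $\mathrm{REV}^{\rm CA}_{\mathcal F}$ are defined in the same way for CA-AMAs.

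## 3 The Power of Correlation-Aware Payments

We first determine the largest gain that the fee can produce. We then turn to distributions on which it produces none.

### 3.1 Randomized AMAs Lose a Factor of Exactly $n$

**Theorem 3.1.** *Let $n\ge2$.*

1. *For any number of items and every $\mathcal F$, we have $\mathrm{REV}^{\rm AMA}_{\mathcal F}\ge\frac1n\mathrm{REV}_{\mathcal F}$.*
2. *For every $\epsilon>0$ and every $S$, there is a finitely supported, exchangeable single-item distribution $\mathcal F$, under which any $n-1$ bidders are mutually independent, such that*
$$\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F}=\mathbb E\max_i v_i,$$
$$\mathrm{REV}^{S\text{-AMA}}_{\mathcal F}\le\epsilon\,\mathrm{REV}_{\mathcal F},\qquad \mathrm{REV}^{\rm AMA}_{\mathcal F}\le\Bigl(\frac1n+\epsilon\Bigr)\mathrm{REV}_{\mathcal F}.$$

*Consequently, $\sup_{\mathcal F}\mathrm{REV}^{\rm CA}_{\mathcal F}/\mathrm{REV}^{\rm AMA}_{\mathcal F}=n$.*

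Taking $S\ge n+1$ recovers the separation from deterministic AMAs in [15]. Part 2 also shows that the menu size needed in part 1 cannot be bounded in terms of $n$ and $m$.

In the distribution of part 2, each value is determined by the other $n-1$ values together, but is independent of any $n-2$ of them. A fee can use all the other bids for every bidder at once. In an AMA, a bidder's utility can react sharply only to the bids of heavier bidders. Every bidder except the lightest is therefore priced as if one of the other bids were unknown.

The construction also gives the order of the gap when values lie in a bounded range.

**Corollary 3.2.** *For $H\ge1$, the supremum of $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}/\mathrm{REV}^{\rm AMA}_{\mathcal F}$ over single-item distributions on $[1/H,1]^n$ is $\Theta(\min\{n,1+\ln H\})$, with absolute constants.*

### 3.2 Independent Values in Multi-Item Auctions

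The equality conjectured in [15] follows from a property of the support alone.

**Definition 3.3.** The distribution $\mathcal F$ has a *floor* $(\ell_1,\dots,\ell_n)$ if, for every $V\in\operatorname{supp}\mathcal F$ and every $i$, we have $v_i\ge\ell_i$ coordinatewise and $(\ell_i,V_{-i})\in\operatorname{supp}\mathcal F$.

If all $nm$ values are independent, the minima of their supports form a floor. Any distribution whose support is a box also has a floor, however correlated it is.

**Theorem 3.4.** *For any numbers of bidders and items, if $\mathcal F$ has a floor, then*
$$\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}\qquad\text{and}\qquad\mathrm{REV}^{\rm CA}_{\mathcal F}=\mathrm{REV}^{\rm AMA}_{\mathcal F}.$$
*Moreover, $\mathrm{REV}^{S\text{-CA}}_{\mathcal F}\le\mathrm{REV}^{(n+1)S\text{-AMA}}_{\mathcal F}$ for every $S$.*

The proof simulates an arbitrary CA-AMA profile by profile, so it needs no description of optimal parameters. Some growth of the menu is necessary: an AMA with one allocation collects nothing, whereas a fee can be positive.

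The Linear Correlation Mixture distributions in the experiments of [15] have the floor $0$. Under exact IR, the fee must vanish on their supports. Any advantage of the fee there relies on tolerating IR violations or on letting bidders opt out.

Combining the two theorems gives the worst-case guarantee of CA-AMAs themselves.

**Corollary 3.5.** *The infimum of $\mathrm{REV}^{\rm CA}_{\mathcal F}/\mathrm{REV}_{\mathcal F}$ over $n$-bidder distributions is $1/n$. It is approached by single-item distributions of full support.*

For one item, bidder independence implies that a floor exists. For two items it does not, and the equality can then fail.

**Proposition 3.6.** *There is a bidder-independent distribution with two bidders and two items such that*
$$\mathrm{REV}^{\text{D-CA}}_{\mathcal F}\ge\tfrac{226}{225}\,\mathrm{REV}^{\rm AMA}_{\mathcal F}>0.$$

## 4 Conclusion

Correlation-aware payments multiply the revenue of randomized AMAs by at most $n$, and this factor is tight. For one item, the gain is absent when all bidders are independent, yet approaches $n$ when only every $n-1$ of them are. With several items, the gain is absent whenever the support has a floor. We have not determined the largest gain for independent bidders whose own item values are correlated. Our results place it between $226/225$ and $n$.

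## A Detailed Related Work

### A.1 Affine Maximizers and Weakest Types

Sandholm and Likhodedov [14] proved logarithmic revenue guarantees for a subclass of AMAs. Curry, Sandholm and Dickerson [5] added lotteries and asked when the resulting auctions can represent an optimal mechanism. Theorem 3.1 determines how far from optimal they can be.

The closest work is [15], from which we take the model, the conjecture and the opt-out transformation. The largest IR fee for a given AMA is a weakest-type payment. That idea is due to Krishna and Perry [10]. Balcan, Prasad and Sandholm [2] extended it to joint type spaces and to affine maximizers; see also [11]. Those optimality results fix the allocation rule. We compare the two families after optimizing over allocation rules as well.

### A.2 Correlated Bidders

Crémer and McLean [4] extract the full surplus under interim IR. Under ex-post IR, Ronen's lookahead auction [13] earns half of the optimal single-item revenue. By Corollary 3.5, CA-AMAs without opting out have no such guarantee for $n\ge3$. Auctions under limited independence are studied in [3, 7], where the question is whether guarantees proved for independent priors survive.

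### A.3 Techniques

Several of our ingredients are standard. Discounting prices to make a rounded menu safe appears in [1, 8]. Uniform residues with a prescribed sum are additive secret sharing [9]. An equal-revenue value revealed by low bids is already used in [15]. The logarithmic upper bound in Corollary 3.2 is the usual reserve-price argument.

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.1, Part 1

Fix a DSIC and IR mechanism $(g^*,p^*)$. Relabel the bidders so that $R=\mathbb E\,p_1^*(V)$ is at least $1/n$ of its revenue. Write $v=v_1$ and $y=V_{-1}$, and fix $\eta\in(0,1)$. We construct an AMA in which bidder 1 pays at least $(1-\eta)\bigl((1-\eta)R-3\eta\bigr)$ in expectation. Since AMA payments are nonnegative, letting $\eta\to0$ proves the claim.

**Step 1: finitely many price lists suffice.** Fix an integer $N\ge(m+1)/\eta^2$. A *price list* is a set $L$ of pairs
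$$(x,q)\in\{0,\tfrac1N,\dots,1\}^m\times\{0,\tfrac1N,\dots,m\}$$
that contains $(0,0)$. There are finitely many price lists. Let $r_L(v)$ be the least price among the pairs in $L$ that maximize $v\cdot x-q$. This is a Borel function with values in $[0,m]$.

We claim that for every $y$ there is a list $L$ with
$$r_L(v)\ge(1-\eta)p_1^*(v,y)-2\eta\quad\text{whenever }(v,y)\in\operatorname{supp}\mathcal F.\tag{3}$$

Let $O$ consist of $(0,0)$ and all pairs $(g^*(b,y)_1,p_1^*(b,y))$, over bids $b$, whose price is at most $m$. For $(x,p)\in O$, round each coordinate of $x$ up to a multiple of $1/N$, and round $(1-\eta)p$ down to a multiple of $1/N$. Let $L$ be the set of resulting pairs $(\hat x,\hat q)$. For every $v\in[0,1]^m$,
$$0\le(v\cdot\hat x-\hat q)-(v\cdot x-(1-\eta)p)\le\eta^2.$$

Suppose $(v,y)\in\operatorname{supp}\mathcal F$, and let $(x,p)$ be bidder 1's truthful outcome. By IR and DSIC, this pair belongs to $O$ and maximizes utility over $O$. Let $(x',p')\in O$ be any pair whose rounding maximizes utility over $L$. Then
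$$v\cdot x-p\ge v\cdot x'-p',\qquad v\cdot x'-(1-\eta)p'+\eta^2\ge v\cdot x-(1-\eta)p.$$
Adding these inequalities gives $p'\ge p-\eta$. The rounded price is thus at least $(1-\eta)(p-\eta)-1/N\ge(1-\eta)p-2\eta$, which proves (3).

**Step 2: separating the regions of the lists.** Take a regular conditional distribution of $v$ given $y$. Partition the space of $y$ into Borel sets $Y_L$, according to the first list $L$, in a fixed order, that maximizes $\mathbb E[r_L(v)\mid y]$. For almost every $y$, the conditional distribution is concentrated on $\{v:(v,y)\in\operatorname{supp}\mathcal F\}$. Hence (3) gives
$$\sum_L\mathbb E\bigl[r_L(v)\mathbf 1\{y\in Y_L\}\bigr]\ge(1-\eta)R-2\eta.$$
By inner regularity, there are compact sets $C_L\subseteq Y_L$ whose union has probability at least $1-\eta/m$. Then
$$\sum_L\mathbb E\bigl[r_L(v)\mathbf 1\{y\in C_L\}\bigr]\ge(1-\eta)R-3\eta.\tag{4}$$

Discard the lists with $C_L$ empty. Choose $d>0$ so that distinct sets $C_L$ are at Euclidean distance at least $2d$. For each $L$, choose a finite set $Z_L\subseteq C_L$ such that every point of $C_L$ is within $d$ of $Z_L$.

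**Step 3: the AMA.** Put $\Lambda=m/d^2$, $w_1=1/(1-\eta)$, and $w_j=2\Lambda n/\eta$ for $j\ge2$. For every $L$, every $z=(z_2,\dots,z_n)\in Z_L$ and every $(x,q)\in L$, include the allocation
$$A_1=(1-\eta)x,\qquad A_j=\frac\eta n z_j\quad(j\ge2),$$
with boost $-q-\Lambda\|z\|^2$. Its columns sum to at most one. Its affine welfare is
$$v\cdot x-q+\Lambda\|y\|^2-\Lambda\|y-z\|^2.$$

Let $y\in C_L$ and $v\in[0,1]^m$. The entry formed from $(0,0)\in L$ and a nearest point of $Z_L$ has affine welfare at least $\Lambda\|y\|^2-m$. An entry from another list has affine welfare at most $\Lambda\|y\|^2+m-4m$. Every maximizer therefore comes from $L$.

Since $z$ and $(x,q)$ can be chosen separately, the selected pair maximizes $v\cdot x-q$ over $L$, and
$$W(v,y)=\max_{(x,q)\in L}(v\cdot x-q)+c(y)$$
for a function $c$ of $y$ alone. The maximum is zero at $v=0$. By (1), bidder 1 pays
$$(1-\eta)v\cdot x-(1-\eta)(v\cdot x-q)=(1-\eta)q\ge(1-\eta)r_L(v).$$
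Together with (4), this gives the required bound. ∎

### B.2 Proof of Theorem 3.1, Part 2

Throughout this subsection $m=1$. We begin with two facts about arbitrary AMAs.

**Lemma B.1.** *The utility $u_i$ is nondecreasing and $1$-Lipschitz in $v_i$, and it vanishes at $v_i=0$. Moreover,*
$$0\le p_i(V)\le u_i(2v_i,V_{-i})-2u_i(V).$$

*Proof.* The slopes of $W$ in $v_i$ lie in $[0,w_i]$, so (1) gives the first statement. By (2), $u_i(2v_i,V_{-i})\ge u_i(V)+v_ig(V)_i$. Substitute this into $p_i(V)=v_ig(V)_i-u_i(V)$. ∎

**Lemma B.2.** *Let $i\ne j$ and $S\ge1$. Suppose that $w_j\le w_i$, or that the menu has at most $S$ allocations. For any fixed $V_{-j}\in[0,1]^{n-1}$, the function $v_j\mapsto u_i(V)$ has total variation at most $2S$ on $[0,1]$.*

*Proof.* As functions of $v_j$, both $W(V)$ and $W(0,V_{-i})$ are upper envelopes of lines with slopes in $[0,w_j]$. If $w_j\le w_i$, then (1) shows that $u_i$ is $1$-Lipschitz in $v_j$.

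If there are at most $S$ lines, each envelope has at most $S-1$ breakpoints. Then $u_i$ is continuous with at most $2S-1$ linear pieces. It takes values in $[0,1]$, so each piece contributes at most $1$ to the variation. ∎

**The distribution.** Fix an integer $K\ge2$ and set
$$P=nK2^K,\qquad T=6S2^K,\qquad M=PT.$$
Let $t_0=1/P$, and let $t_k=2^{k-K-1}$ for $1\le k\le K+1$. An integer $z\in\{0,\dots,M-1\}$ has *level* $\kappa(z)=k\in\{1,\dots,K\}$ if
$$2^{K-k}\le(z\bmod P)<2^{K-k+1},$$
and it has level $0$ otherwise. Define
$$f(z)=t_{\kappa(z)}+\frac z{PM}.$$
The second term lies in $[0,1/P)$, and distinct $t_k$ differ by at least $1/P$. Thus $f$ is injective, with values in $[1/P,1]$.

Draw $(z_1,\dots,z_n)$ uniformly from the tuples with $\sum_i z_i\equiv0\pmod M$, and put $v_i=f(z_i)$. This distribution $\mathcal F$ is exchangeable. Any $n-1$ of the $z_i$ are independent and uniform, and they determine the remaining one.

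Call bidder $i$ *high* if $\kappa(z_i)\ge1$, and *low* otherwise. Level $k\ge1$ has probability $2^{K-k}/P$, and $2^{K-k}t_k=1/2$. Hence
$$\mathbb E[t_{\kappa(z_i)};\,i\text{ high}]=\frac K{2P},\qquad \mathbb E[v_i;\,i\text{ high}]\le\frac{K+2}{2P},\qquad \mathbb E v_i\le\frac{K+4}{2P},\tag{5}$$
where $\mathbb E[X;E]$ means $\mathbb E[X\mathbf 1_E]$.

For $j\ne i$ and every $z_i$ of positive level, we also have
$$\Pr[j\text{ high}\mid z_i]\le\frac1{nK}.\tag{6}$$
For $n\ge3$, this follows from pairwise independence, because fewer than $2^K$ residues modulo $P$ have positive level. For $n=2$, the residue of $z_j$ exceeds $P-2^K\ge2^K$, so the probability is zero.

**A CA-AMA extracts the full surplus.** Start from the second-price auction, which is a deterministic AMA. Since $f$ is injective, each $V_{-i}$ extends to at most one profile $V$ in the support. Let $p_i^{\rm Cor}(V_{-i})$ be bidder $i$'s second-price utility at that profile, or zero if there is no such profile.

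On the support, the allocation is efficient and every utility is zero. The mechanism is therefore IR and collects the full surplus. Counting only profiles with exactly one high bidder, (5) and (6) give
$$\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F}=\mathbb E\max_i v_i\ge n\cdot\frac K{2P}\Bigl(1-\frac1K\Bigr)=\frac{n(K-1)}{2P}.\tag{7}$$

**Bounding AMA payments.** The next lemma is the main estimate.

**Lemma B.3.** *Fix an AMA and a bidder $i$. If the hypothesis of Lemma B.2 holds for some $j\ne i$, then $\mathbb E\,p_i\le6/P$.*

*Proof.* Since $p_i\le v_i$, the event that $i$ is low contributes at most $2/P$. By (5) and (6), the event that both $i$ and $j$ are high contributes at most $\frac1{nK}\cdot\frac{K+2}{2P}\le1/P$. It remains to show that
$$\mathbb E[p_i;\ i\text{ high},\ j\text{ low}]\le3/P.\tag{8}$$

Condition on all $z_l$ with $l\notin\{i,j\}$. Then $z_j$ is still uniform, so its block $\beta=\lfloor z_j/P\rfloor$ is uniform on $\{0,\dots,T-1\}$. Given $\beta$, the residue of $z_j$ modulo $P$ is uniform. Because $P$ divides $M$, so is the residue of $z_i$. Thus, within every block, bidder $i$ has level $k\ge1$ with probability $2^{K-k}/P$.

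If $j$ is low, then $v_j$ lies in the interval
$$I_\beta=[b_\beta,b_{\beta+1}],\qquad b_\beta=t_0+\beta/M.$$
For $1\le k\le K+1$, let $U_k(b)$ be the utility $u_i$ when $v_i=t_k$, $v_j=b$, and the remaining values are as conditioned. Let $\omega_{k,\beta}$ be the variation of $U_k$ on $I_\beta$. These intervals have disjoint interiors, so Lemma B.2 gives
$$\frac1T\sum_\beta\omega_{k,\beta}\le\frac{2S}T.\tag{9}$$

Put $\Delta_{k,\beta}=U_{k+1}(b_\beta)-2U_k(b_\beta)$ for $1\le k\le K$. This is nonnegative by Lemma B.1. Suppose $i$ has level $k\ge1$ and $j$ is low. Then $t_k\le v_i\le t_k+1/P$, and Lemma B.1 yields
$$p_i\le U_{k+1}(v_j)-2U_k(v_j)+\frac2P\le\Delta_{k,\beta}+\omega_{k+1,\beta}+2\omega_{k,\beta}+\frac2P.$$
The last expression is nonnegative, so we may drop the requirement that $j$ is low when taking its expectation. Given $\beta$, the left side of (8) is therefore at most
$$\frac1P\sum_{k=1}^K2^{K-k}\Bigl(\Delta_{k,\beta}+\omega_{k+1,\beta}+2\omega_{k,\beta}+\frac2P\Bigr).$$
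The first terms telescope:
$$\sum_{k=1}^K2^{K-k}\Delta_{k,\beta}=U_{K+1}(b_\beta)-2^KU_1(b_\beta)\le1.$$
Averaging over $\beta$ and using (9), we obtain the bound
$$\frac1P\Bigl(1+2^K\cdot\frac{6S}T+2^K\cdot\frac2P\Bigr)\le\frac3P.$$
This holds for every value of the conditioned variables, which proves (8). ∎

**Completing the proof.** If the menu has at most $S$ allocations, Lemma B.3 applies to every bidder. By (7),
$$\mathrm{REV}^{S\text{-AMA}}_{\mathcal F}\le\frac{6n}P\le\frac{12}{K-1}\mathrm{REV}_{\mathcal F}.$$
For an arbitrary menu, let $j$ be a bidder of least weight. Lemma B.3 applies to every $i\ne j$, and $j$ pays at most $\mathbb E v_j$ in expectation. By (5) and (7),
$$\mathrm{REV}^{\rm AMA}_{\mathcal F}\le\frac{K+4+12(n-1)}{2P}\le\Bigl(\frac1n+\frac{12}{K-1}\Bigr)\mathrm{REV}_{\mathcal F}.\tag{10}$$
Choosing $K\ge1+12/\epsilon$ finishes the proof. ∎

### B.3 Proof of Corollary 3.2

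*Upper bound.* The bound $n$ follows from Theorem 3.1. Let $R=\mathrm{REV}^{\rm AMA}_{\mathcal F}$. A second-price auction with reserve $r$ is an AMA, so $r\Pr[\max_i v_i>r]\le R$ for all $r>0$. Letting $r$ increase to $1/H$ gives $1/H\le R$. Therefore
$$\mathbb E\max_i v_i=\frac1H+\int_{1/H}^1\Pr[\max_i v_i>r]\,dr\le(1+\ln H)R.$$

*Lower bound.* Let $K=\lfloor\log_8H\rfloor$. If $K<2$, then $1+\ln H$ is bounded by a constant, and a point mass gives a ratio of at least one.

Otherwise, use the construction of Appendix B.2 with $S=1$ and $n'=\min\{n,K\}$ bidders. Its values lie in $[1/H,1]$, because $P\le K^22^K\le8^K\le H$. Add $n-n'$ bidders with constant value $1/H$. A deterministic CA-AMA still extracts the same full surplus.

In any AMA, the constant bids can be absorbed into the boosts, so (10) bounds the payments of the original $n'$ bidders. The added bidders pay at most $1/H\le1/P$ in total, which is at most $\mathrm{REV}_{\mathcal F}/(K-1)$ by (7). The ratio is therefore at least
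$$\Bigl(\frac1{n'}+\frac{13}{K-1}\Bigr)^{-1}\ge\frac{n'}{27}.$$
Since $1+\ln H\le4K$, this has the required order. ∎

### B.4 Proof of Theorem 3.4

Fix an IR CA-AMA with menu $\mathcal A$, and let $W$ belong to its underlying AMA. For $V\in\operatorname{supp}\mathcal F$, the IR constraint at $(\ell_i,V_{-i})$ gives $p_i^{\rm Cor}(V_{-i})\le u_i(\ell_i,V_{-i})$. By (1), bidder $i$'s utility in the CA-AMA satisfies
$$u_i^{\rm CA}(V)\ge\frac{W(V)-W(\ell_i,V_{-i})}{w_i}.\tag{11}$$

Fix $\eta>0$. We build an AMA with the same weights and all the old menu entries. For each $A\in\mathcal A$ and each $i$, add the allocation obtained from $A$ by setting row $i$ to zero, with boost
$$\lambda(A)+w_i\,\ell_i\cdot A_i-\eta.$$
At any profile $V$, this entry has affine welfare $\operatorname{asw}(A;(\ell_i,V_{-i}))-\eta$. The new maximum is thus
$$W'(V)=\max\Bigl\{W(V),\ \max_iW(\ell_i,V_{-i})-\eta\Bigr\}.\tag{12}$$

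Let $V\in\operatorname{supp}\mathcal F$. Since $\ell_i\le v_i$ and $W$ is nondecreasing, every added entry has affine welfare at most $W(V)-\eta$. So $W'(V)=W(V)$, the set of maximizers is unchanged, and the new AMA selects the same allocation.

Applying (12) at $(0,V_{-i})$ gives $W'(0,V_{-i})\ge W(\ell_i,V_{-i})-\eta$. By (1) and (11), bidder $i$'s new utility is at most $u_i^{\rm CA}(V)+\eta/w_i$. As the allocation is the same, the new payment is at least the CA-AMA payment minus $\eta/w_i$.

The new menu has at most $(n+1)|\mathcal A|$ allocations. If $\mathcal A$ consists of all deterministic allocations, so does the new menu once duplicates are merged. Letting $\eta\to0$ and taking suprema bounds each CA-AMA revenue by the stated AMA revenue. The reverse inequalities in the two equalities hold because the fees may be zero. ∎

### B.5 Proof of Corollary 3.5

The lower bound follows from part 1 of Theorem 3.1. For the upper bound, take $\mathcal F$ from part 2. For $\gamma\in(0,1)$, let $\mathcal F_\gamma=(1-\gamma)\mathcal F+\gamma\,\mathcal U$, where $\mathcal U$ is uniform on $[0,1]^n$. This distribution has the floor $0$, so Theorem 3.4 gives
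$$\mathrm{REV}^{\rm CA}_{\mathcal F_\gamma}=\mathrm{REV}^{\rm AMA}_{\mathcal F_\gamma}\le\Bigl(\frac1n+\epsilon\Bigr)\mathrm{REV}_{\mathcal F}+\gamma.$$

Now apply the opt-out transformation of [15] to the CA-AMA of Appendix B.2: a bidder whose utility at the reported value is negative receives and pays nothing. Truthful bidding yields $\max\{u_i^{\rm CA},0\}$, and no misreport yields more. The resulting mechanism is DSIC and IR at every profile, and it is unchanged on $\operatorname{supp}\mathcal F$. Hence $\mathrm{REV}_{\mathcal F_\gamma}\ge(1-\gamma)\mathrm{REV}_{\mathcal F}$. Let $\gamma\to0$ and then $\epsilon\to0$. ∎

### B.6 Proof of Proposition 3.6

We use values in $[0,28]$. Dividing all values and boosts by $28$ returns to the unit cube. Independently of the other bidder, bidder $i\in\{1,2\}$ has one of four types:

- With probability $1/2$, the type is $\mathsf h$. It values item $i$ at $28$ and the other item at $0$.
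- With probability $1/6$ each, the type is $t\in\{20,21,22\}$. It values item $3-i$ at $t$ and item $i$ at $0$.

Below, $s$ and $t$ range over $\{20,21,22\}$, and a profile lists bidder 1's type first.

**Part 1: $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}\ge113/3$.** Use unit weights and the following boosts, where $0<\eta<1$.

| Allocation | Boost |
|---|---|
| Each bidder $i$ receives item $i$ | $-56+\eta$ |
| One bidder $i$ receives item $i$, and the other item is unsold | $-28$ |
| Each bidder $i$ receives item $3-i$ | $-41$ |
| Any other deterministic allocation | $-100$ |

The unique maximizer is the first allocation at $(\mathsf h,\mathsf h)$ and the third at $(s,t)$. At a profile with exactly one bidder of type $\mathsf h$, it is the allocation of the second kind that serves this bidder. Thus
$$W(\mathsf h,\mathsf h)=\eta,\qquad W(\mathsf h,t)=W(s,\mathsf h)=0,\qquad W(s,t)=s+t-41.$$

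Set each fee equal to the bidder's least AMA utility over the four types, given the other bid. This is IR, and bidder 1's utility becomes $W(V)-\min_{v_1'}W(v_1',v_2)$. Bidder 1's payments are then as follows.

| Profile | $(\mathsf h,\mathsf h)$ | $(\mathsf h,t)$ | $(s,\mathsf h)$ | $(s,t)$ |
|---|---|---|---|---|
| Payment | $28-\eta$ | $28-(21-t)^+$ | $0$ | $20-(t-21)^+$ |

Each column has probability $1/4$, so the expected payment is $19-1/6-\eta/4$. By symmetry, the revenue is $113/3-\eta/2$. Let $\eta\to0$.

**Part 2: $\mathrm{REV}^{\rm AMA}_{\mathcal F}\le75/2$.** Fix any AMA. Let $x_i(V)$ be the probability that bidder $i$ receives the item that the bidder's type values. By (2), for every $v_2$,
$$u_1(21,v_2)\ge u_1(20,v_2)+x_1(20,v_2),\qquad u_1(22,v_2)\ge u_1(21,v_2)+x_1(21,v_2).$$
Define $\varphi(\mathsf h)=28$, $\varphi(20)=18$, $\varphi(21)=20$ and $\varphi(22)=22$. Payment is value received minus utility, so these inequalities give
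$$\mathbb E[p_1\mid v_2]\le\mathbb E[\varphi(v_1)x_1\mid v_2]-\tfrac12\bigl(u_1(\mathsf h,v_2)+u_1(20,v_2)\bigr).$$

Let $D_1=\sum_t\bigl(u_1(\mathsf h,t)+u_1(20,t)\bigr)$, and define $D_2$ symmetrically. Put $\Phi=\mathbb E\sum_i\varphi(v_i)x_i$. Dropping the nonnegative utilities against type $\mathsf h$, we obtain
$$\text{revenue}\le\Phi-\frac{D_1+D_2}{12}.\tag{13}$$

Maximizing $\sum_i\varphi(v_i)x_i$ separately at each profile gives expectation $\frac14\cdot56+\frac12\cdot28+\frac14\cdot40=38$. Relative to this maximum, the AMA loses at least:

- $18(1-x_2(20,20))$ at $(20,20)$, which has probability $1/36$;
- $6x_2(\mathsf h,22)$ at $(\mathsf h,22)$, which has probability $1/12$ and where both bidders want item 1.

Set $\theta_1=x_2(20,20)-x_2(\mathsf h,22)$, define $\theta_2$ symmetrically, and let $\theta=\min\{\theta_1,\theta_2\}$. The two losses give $\Phi\le38-(1-\theta_1)/2$, and the same bound holds with $\theta_2$. Hence
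$$\Phi\le\frac{75}2+\frac\theta2.\tag{14}$$
If $\theta\le0$, we are done by (13). Assume $\theta>0$.

Convexity gives $2W(0,21)\le W(0,20)+W(0,22)$. Together with monotonicity, this implies
$$2\sum_tW(0,t)\le3W(0,20)+3W(0,22)\le3W(20,20)+3W(\mathsf h,22).$$
Using (1) and then (2),
$$\begin{aligned}
w_1D_1&\ge\sum_t\bigl(W(20,t)-W(20,20)\bigr)+\sum_t\bigl(W(\mathsf h,t)-W(\mathsf h,22)\bigr)\\
&\ge3w_2\,x_2(20,20)-3w_2\,x_2(\mathsf h,22)\ \ge\ 3w_2\theta.
\end{aligned}$$
Symmetrically, $w_2D_2\ge3w_1\theta$. Therefore
$$D_1+D_2\ge3\theta\Bigl(\frac{w_2}{w_1}+\frac{w_1}{w_2}\Bigr)\ge6\theta.$$
By (13) and (14), the revenue is at most $75/2$.

Finally, $(113/3)/(75/2)=226/225$, and $\mathrm{REV}^{\rm AMA}_{\mathcal F}>0$ by part 1 of Theorem 3.1. ∎
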